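\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Reg}{\mathbf{Reg}_T}
\newcommand{\Hs}{\mathsf{H}}
\newcommand{\pf}[1]{\medskip\noindent\textbf{\emph{Proof of #1}}. }
\newcommand{\eop}{\hfill$\blacksquare$}

\title{\bf Distributed Estimation of Dynamic Parameters:\\ Exact Minimax Regret without Tuning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A network of agents tracks an arbitrarily moving parameter from partial, noisy linear measurements. Shahrampour, Rakhlin and Jadbabaie obtained regret of order $(C_T/T)^{1/3}$, where the path-length $C_T$ is the sum of squared displacements. Their step size depends on $C_T$, and they asked for an adaptive algorithm. We give one, with a finite-time bound that needs only finite noise variance. Its leading term is free of logarithms and of the network topology, and is smaller than their best tuned bound by a factor of at least $1.77\,n^{2/3}$ for $n$ agents. We then characterize the minimax regret up to a factor $1+o(1)$ for every connected network, all sensor matrices and all nonsingular noise covariances. Under a mild bound on single jumps, this value is attained without knowing the path-length or the covariances. For isotropic noise and slow targets, we also compute the exact price of decentralization. It is governed by the mean distance from the agents to the sensors.
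\end{abstract}

\section{Introduction}
In distributed estimation, each agent measures only part of an unknown parameter and depends on its neighbors for the rest. The standard methods combine a consensus step with a correction from the newest measurement \cite{kar}. When the parameter moves, averaging more data reduces noise but increases lag, and measurements from distant agents are already old when they arrive.

Online learning offers a way to study this trade-off without a model of the motion. Dynamic regret compares an algorithm with a moving benchmark and is bounded in terms of how far the benchmark travels \cite{zink}. Shahrampour, Rakhlin and Jadbabaie \cite{srj} took this approach to tracking in networks. Their main theorem gives regret $O((C_T/T)^{1/3})$ after the step size is tuned to the path-length $C_T$. They prove no lower bound, and they leave adaptation to $C_T$ as an open problem.

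This paper solves that problem and determines the best regret that a given network can achieve. Our first result, Theorem \ref{t1}, is a finite-time bound for an algorithm that sends one $d$-dimensional vector per link and round, as in \cite{srj}. The algorithm knows neither the horizon, the path-length nor the noise level.

We then compare with all protocols that respect the communication delays. Theorem \ref{t2} shows that the minimax regret is asymptotically the value of an explicit problem over linear filters, for every fixed network and for path-lengths from roughly $T^{-2}$ up to order $T$. It also shows that this value is attained adaptively. Theorem \ref{t3} computes the first two terms of the value for slow targets. The first term is the centralized one, and the graph enters the second only through mean distances.

\subsection*{Related Work}
Later work on the networked problem treats more general losses. Distributed mirror descent \cite{sj} and gradient tracking \cite{sr} have dynamic regret bounds in terms of path variation and network connectivity. Nearly optimal spectral-gap dependence is known for adversarial static regret \cite{wan24}, and \cite{wan25} gives reductions for changing environments. Logarithmic static regret for decentralized linear regression is proved in \cite{qiu}. These works do not identify the minimax regret of a given sensor network under stochastic noise.

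For a single observer, the closest adaptive result that we know is due to Baby and Wang \cite{baby}. They attain the optimal rate for this path-length up to logarithmic factors, under sub-Gaussian noise. Exact constants in offline estimation go back to Pinsker \cite{pinsker}, and were attained adaptively in \cite{golubev}, among others. Least favorable spectra are the standard tool of minimax-robust filtering \cite{franke}, and No and Weissman \cite{no} equate causal minimax risk in continuous time with a channel capacity. The scalar constant $(12/\pi^2)^{1/3}$ below comes from the water-filling calculation of that literature, and we do not claim it as a new idea. Our contribution is the exact and adaptive theory for networks, with delays and partial observations.

We borrow several tools. The regression step is the Vovk--Azoury--Warmuth forecaster \cite{vovk,aw} with hints \cite{jc}. Learning a filter by online regression appears in \cite{moon,garber}, and handling delay by interleaved copies in \cite{wo}. The lower bound combines Pinsker's Gaussian priors with the van Trees inequality \cite{gill}, in the spirit of \cite{pwx}.

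\subsection*{Organization}
Section \ref{s2} sets up the problem and describes the algorithms. Section \ref{s3} states the results and compares them with \cite{srj}. Section \ref{s4} lists what remains open, and Section \ref{s5} contains the proofs.

\section{Problem Formulation}\label{s2}
\subsection{Nomenclature}
\begin{center}
\begin{tabular}{|c||l|}\hline
$[n]$ & $\{1,\dots,n\}$\\ \hline
$\|\cdot\|$, $\|\cdot\|_F$ & Euclidean or spectral norm, Frobenius norm\\ \hline
$\|x\|_S^2$ & $x^\top Sx$\\ \hline
$\langle f\rangle$ & $\frac1{2\pi}\int_{-\pi}^{\pi}f\,d\omega$, where $\zeta=e^{\mathrm i\omega}$\\ \hline
$\delta_{ij}$, $\delta$ & Graph distance between $i$ and $j$, diameter\\ \hline
$c$ & An absolute constant, which may change between occurrences\\ \hline
\end{tabular}
\end{center}
The symbols $O(\cdot)$ and $o(\cdot)$ may depend on the graph, the sensors and the covariances.

\subsection{Observation Model and Regret Definition}
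The target follows a deterministic trajectory $\theta_t\in\mathbb R^d$. After estimating $\theta_t$, agent $i\in[n]$ observes
\[
y_{i,t}=H_i\theta_t+w_{i,t}.
\]
The noise vectors are centered and independent across agents and rounds. They have covariances $\Sigma_i$, and $W_i=\tr\Sigma_i$. No higher moments are assumed. We stack the observations as $y_t=\Hs\theta_t+w_t$, with block-diagonal covariance $\Sigma$.

As in \cite{srj}, the initial error is zero, so we set $\theta_t=0$ and $y_t=0$ for $t\le0$. With $\Delta_t=\theta_t-\theta_{t-1}$, the path-length is $C_T=\sum_{t\le T}\|\Delta_t\|^2$.

\begin{assumption}
The matrix $S=\sum_iH_i^\top H_i$ is invertible.
\end{assumption}
The regret of \cite{srj} is the excess of the network's square loss over that of the true trajectory. It equals
\[
\Reg=\frac1{nT}\sum_{t=1}^T\sum_{j=1}^n\E\|\hat\theta_{j,t}-\theta_t\|_S^2 .
\]

\subsection{Network Model and Estimation Update}
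\begin{assumption}
The communication graph is undirected and connected.
\end{assumption}
Both assumptions are in force throughout. Messages travel one hop per round. We therefore call a protocol \emph{admissible} if $\hat\theta_{j,t}$ depends only on $\{y_{i,s}:s<t-\delta_{ij}\}$. An example is the update of \cite{srj},
\begin{equation}\label{old}
\hat\theta_{i,t}=\sum_j[P]_{ij}\hat\theta_{j,t-1}+\alpha H_i^\top(y_{i,t-1}-H_i\hat\theta_{i,t-1}),
\end{equation}
where $P$ is a symmetric stochastic matrix supported on the graph. Let $Q=P\otimes I_d-\alpha\operatorname{diag}(H_i^\top H_i)$. When $\|Q\|<1$, their Theorem 1 states that
\begin{equation}\label{oldbound}
\Reg\le\sum_i\|H_i\|^2\left(\frac{\alpha^2\sum_j\|H_j\|^2W_j}{n(1-\|Q\|)}+\frac{C_T/T}{(1-\|Q\|)^2}\right).
\end{equation}

Our algorithms replace the step size by a regression. Given features $x_k$, hints $\tilde z_k$, targets $z_k$ and $\lambda>0$, the \emph{forecaster} outputs
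\[
f_k=\Big(\tilde z_kx_k^\top+\sum_{s<k}z_sx_s^\top\Big)V_k^{-1}x_k,\qquad V_k=\lambda I+\sum_{s\le k}x_sx_s^\top .
\]
Epoch $0$ is $\{1,2\}$, and epoch $e\ge1$ consists of the integers in $(2^{2^{e-1}},2^{2^e}]$. In epoch $e$ we write $L=2^e$. The sums in the forecaster restart in each epoch, while the features may use the whole past.

For a sequence $z$ that vanishes at nonpositive indices, define the windows
\[
z_k^{b,l}=\frac1b\sum_{r=-1}^{b-2}z_{k+r-lb},\qquad b,l\ge1 .
\]
For fixed $b$, these are averages over consecutive blocks going back from index $k-2$. The \emph{dictionary} of $z$ at $k$ stacks the windows with $b\in\{1,2,4,\dots,2^L\}$ and $l\in[L]$. Larger powers of two add nothing: if $b>2^L\ge k$, then $z_k^{b,1}=(2^L/b)z_k^{2^L,1}$ and the other windows of width $b$ vanish.

\medskip\noindent\textbf{Algorithm 1 (short messages).} Fix weights $\Omega=\operatorname{diag}(\Omega_i)\succ0$, with default $\Omega=I$. Put
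\[
Z=(\Hs^\top\Omega\Hs)^{-1}\Hs^\top\Omega,\qquad N=Z\Sigma Z^\top .
\]
Split time into batches of $D=\max\{1,2\delta\}$ rounds, and let $z_k$ be the average of $Zy_t$ over batch $k$. This is a sum of $n$ local $d$-vectors. During batch $k+1$, the agents add them up a breadth-first tree and send the total back down. Each agent runs the forecaster on the targets $z_k$, with the dictionary of $z$ as features, $\tilde z_k=z_{k-1}$ and $\lambda=1/D$. Throughout batch $k$ it outputs $f_{k-1}$, where $f_0=0$.

\medskip\noindent\textbf{Algorithm 2 (relayed signals).} The agents relay all raw signals. Agent $j$ runs a separate forecaster for each residue class of $t$ modulo $\delta+1$, with $\lambda=1$ and targets $z_t=S^{-1}\Hs^\top y_t$. In round $t$ it outputs $f_t$. With $L$ taken from the epoch of $t$, the features are the signals $y_{i,s}$ with $t-L\le s<t-\delta_{ij}$, together with the dictionary of $y$ at $t-\delta$. The hint is the coordinatewise median of $z_{t-\delta-1},\dots,z_{t-\delta-2L-1}$.

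\medskip
Both algorithms are admissible. With default weights, they use only the graph and the matrices $H_i$. Each regression has $O(\log^2t)$ features.

\section{Main Results}\label{s3}
\subsection{Error Process and Linear Filters}
We first compare the forecaster with any fixed linear function of its features.

\begin{lemma}\label{l1}
Let $x_k\in\mathbb R^p$, $\tilde z_k$ and $z_k=\mu_k+\xi_k$ be square integrable. Suppose that $\mu_k$ is deterministic, and that $\xi_k$ is centered and independent of $(x_s,\tilde z_s)_{s\le k}$ and $(z_s)_{s<k}$ jointly. Put $a_k=x_k^\top V_k^{-1}x_k\in[0,1)$. For every fixed matrix $U$,
\[
\sum_k\E\|f_k-\mu_k\|_S^2\le\sum_k\E\|Ux_k-\mu_k\|_S^2+\lambda\|S^{1/2}U\|_F^2+\E\sum_ka_k\|\tilde z_k-z_k\|_S^2 .
\]
Moreover, $\E\sum_ka_k\le p\log(1+\lambda^{-1}\sum_k\E\|x_k\|^2)$.
\end{lemma}

A \emph{filter} is a finite sequence $A=(A_1,\dots,A_M)$ of $d\times d$ matrices with sum $I$. Its \emph{tail} is $G_A(\zeta)=\sum_{l\ge0}\zeta^l\sum_{s>l}A_s$, so that $I-\sum_lA_l\zeta^l=(1-\zeta)G_A(\zeta)$. For a noise covariance $N$, define
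\[
\nu(A)=\sum_l\tr(SA_lNA_l^\top),\qquad\beta(A)=\max_{|\zeta|=1}\|S^{1/2}G_A(\zeta)\|,\qquad\tilde\beta(A)=\beta(A)+\|S\|^{1/2}.
\]
The error $\theta_t-\sum_lA_l\theta_{t-l}$ is the convolution of $\Delta$ with the tail. By Parseval's identity, $\beta(A)^2$ is therefore the least constant for which $\sum_{t\le T}\|\theta_t-\sum_lA_l\theta_{t-l}\|_S^2\le\beta(A)^2C_T$ always holds. The next lemma stretches a filter in time.

\begin{lemma}\label{l2}
Let $z_k=\mu_k+\xi_k$, where the $\xi_k$ are independent and centered with covariance $N$, and $\mu_k=\xi_k=0$ for $k\le0$. For every filter $A$ and all integers $b,K\ge1$,
\[
\sum_{k\le K}\E\Big\|\sum_lA_lz_k^{b,l}-\mu_k\Big\|_S^2\le\frac{K\nu(A)}b+b^2\tilde\beta(A)^2\sum_{k\le K}\|\mu_k-\mu_{k-1}\|^2 .
\]
\end{lemma}

Our benchmarks are built from the scalar water-filling filter.

\begin{lemma}\label{l3}
Let $0<h\le1$. There is a function $G_h=\sum_{l\ge0}g_l\zeta^l$ with real coefficients and $g_0=1$, such that $G_h$ and $1/G_h$ are bounded and analytic in the unit disc and $F_h=(1-\zeta)G_h$ satisfies
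\[
|F_h(e^{\mathrm i\omega})|^2=e^h\min\{(2\omega/(\pi h))^2,1\},\qquad|\omega|\le\pi .
\]
Furthermore,
\[
\beta_h:=\sup|G_h|=\frac{e^{h/2}}{2\sin(\pi h/4)},\qquad\nu_h:=\sum_{l\ge1}(g_{l-1}-g_l)^2=e^h\Big(1-\frac h3\Big)-1,
\]
and $g_{l-1}-g_l=h+O(h^2)$ for each fixed $l$. When $d=S=N=1$, there is for every $M$ a filter of length $M$ with $\beta\le\beta_h$ and $\sqrt\nu\le\sqrt{\nu_h}+c/(M\sqrt h)$. Its $l$-th coefficient tends to $g_{l-1}-g_l$ as $M\to\infty$.
\end{lemma}

\subsection{An Adaptive Path-Length Bound for Regret}
\begin{theorem}\label{t1}
Let $\Phi=\tr(S^{3/2}N)$ and $\Lambda=\log(2+T+C_T+\tr N)$. For every $T$ and every trajectory, Algorithm 1 satisfies
\[
\sqrt{\Reg}\le\Big(1+\frac c{\sqrt{\log(2+T/D)}}\Big)\Big(\frac{12\,\Phi^2}{\pi^2}\,\frac{C_T}T\Big)^{1/6}+cD\sqrt{\frac{\|S\|C_T}T}+c\sqrt{\frac{(d\tr(SN)+\tr S)\Lambda^3}T}.
\]
\end{theorem}
Write $v=C_T/T$. For $\log^9T/T^3\ll v\ll1$, the regret is thus at most $(1+o(1))(12\Phi^2v/\pi^2)^{1/3}$. We compare this with \cite{srj}.
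\begin{itemize}
\item Let $\Omega=I$, $s=\lambda_{\min}(S)$ and $\mathsf w=\sum_i\|H_i\|^2W_i$. Then $\Phi=\tr(S^{-1/2}\Hs^\top\Sigma\Hs)\le\mathsf w/\sqrt s$. Testing $Q$ on a consensus vector gives $1-\|Q\|\le\alpha s/n$. Hence, for every $\alpha$, the right side of \eqref{oldbound} is at least
\[
\|S\|\min_{g>0}\Big(\frac{n\mathsf wg}{s^2}+\frac v{g^2}\Big)=\|S\|\Big(\frac{27n^2\mathsf w^2v}{4s^4}\Big)^{1/3}.
\]
This exceeds our leading term by a factor of at least $1.77\,n^{2/3}\|S\|/s$.
\item Part of the gap lies in the update itself. Take $n=d=H_1=1$, noise variance $\sigma^2$ and $\theta_t=t\sqrt v$. The long-run regret of \eqref{old} is $v/\alpha^2+\sigma^2\alpha/(2-\alpha)\ge(27\sigma^4v/16)^{1/3}$, and $27/16>12/\pi^2$. No step size attains our constant.
\item The tree can be replaced by gossip. Suppose that a polynomial in $P$ of degree $D$ has positive entries $\Xi_{ji}$. Then agent $j$ can form $z_k$ for the weights $\Xi_{ji}\Omega_i$. The proof treats each agent separately, so it applies with that agent's $N$. Chebyshev polynomials \cite{scaman} give $|n\Xi_{ji}-1|\le\epsilon$ with $D$ of order $\log(n/\epsilon)/\sqrt{\mathrm{gap}(P)}$.
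\end{itemize}

\subsection{The Minimax Regret of a Network}
From now on, fix the graph, the matrices $H_i$ and covariances $\Sigma_i\succ0$. Let $R_T^*(v)$ be the infimum, over admissible protocols, of the largest regret under Gaussian noise among trajectories with $C_T\le vT$. These protocols may know $T$, $v$ and $\Sigma$, and may send messages of any size.

A \emph{network filter} is an admissible protocol $\hat\theta_{j,t}=\sum_{l=1}^MB_{j,l}y_{t-l}$ such that $(B_{j,l}\Hs)_l$ is a filter for every $j$. Admissibility means that block column $i$ of $B_{j,l}$ vanishes for $l\le\delta_{ij}$. Let $G_j$ be the tail of $(B_{j,l}\Hs)_l$, and define
\[
\nu(B)=\frac1n\sum_{j,l}\tr(SB_{j,l}\Sigma B_{j,l}^\top),\qquad\beta(B)^2=\max_{|\zeta|=1}\Big\|\frac1n\sum_jG_j^*SG_j\Big\|,
\]
\[
R(v)=\inf_B\{\nu(B)+\beta(B)^2v\}.
\]
As before, $\beta(B)^2$ is the least constant that bounds the total squared bias, averaged over agents, by a multiple of $C_T$. In particular, $R_T^*(v)\le R(v)$.

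Call a trajectory \emph{regular} if $\max_{t\le T}\|\Delta_t\|^2\le T/\log^8T$.

\begin{theorem}\label{t2}
Let $v=v_T$ be bounded, with $T^3v/\log^9T\to\infty$. As $T\to\infty$, the following statements hold.
\begin{enumerate}
\item[(a)] $R_T^*(v)=(1+o(1))R(v)$. This remains true if only regular trajectories are allowed.
\item[(b)] Algorithm 2 has $\Reg\le(1+o(1))R(v)$ on regular trajectories with $C_T\le vT$.
\item[(c)] If $v\to0$, Algorithm 1 with $\Omega=\Sigma^{-1}$ has the same guarantee on all trajectories with $C_T\le vT$. Also, $R(v)/v^{1/3}$ tends to a positive limit that does not depend on the graph.
\end{enumerate}
Parts (b) and (c) are uniform over these trajectories and over all noise laws with covariances $\Sigma_i$.
\end{theorem}
Thus, in this range, Algorithm 2 is asymptotically as good as any protocol tuned to the instance. In particular, it matches or beats \eqref{oldbound} for every choice of $\alpha$ and $P$, even when the path-length grows linearly.

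Our last result evaluates $R(v)$, which for fixed $v$ equals $\lim_TR_T^*(v)$. Let
\[
J_i=H_i^\top\Sigma_i^{-1}H_i,\qquad J=\sum_iJ_i,\qquad\bar\delta_i=\frac1n\sum_j\delta_{ij}.
\]
The weights $\Omega=\Sigma^{-1}$ give $N=J^{-1}$.

\begin{theorem}\label{t3}
Suppose that $S$ commutes with $N=J^{-1}$. Put $\Phi=\tr(S^{3/2}N)$ and $\eta=(12v/(\pi^2\Phi))^{1/3}$. As $v\to0$,
\[
R(v)=\eta\Phi+\eta^2\sum_i\Big(\bar\delta_i+\frac12\Big)\tr(S^2N^2J_i)+O(\eta^3).
\]
\end{theorem}
The hypothesis holds whenever $d=1$. It also holds for arbitrary sensors when $\Sigma=\sigma^2I$, in which case
\[
R(v)=\sigma^2\Big[\eta\tr S^{1/2}+\eta^2\sum_i\Big(\bar\delta_i+\frac12\Big)\|H_i\|_F^2\Big]+O(\eta^3).
\]
Since $\eta\Phi=(12\Phi^2v/\pi^2)^{1/3}$, the leading constant in Theorem \ref{t1} cannot be lowered. A central observer corresponds to $\bar\delta_i=0$. Under isotropic noise, decentralization therefore costs $\sigma^2\eta^2\sum_i\bar\delta_i\|H_i\|_F^2+O(\eta^3)$.

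\section{Concluding Remarks}\label{s4}
We removed the tuning from the path-length bound of \cite{srj}, sharpened it to the optimal leading constant, and characterized the minimax regret of each fixed network.

Some limitations remain. Algorithm 2 needs long messages and regular trajectories, and its guarantee is asymptotic. Algorithm 1 has none of these restrictions, but for fast targets its diameter term can exceed \eqref{oldbound}. For a static target it gives $O(\log^3T/T)$, whereas the tuned bound in \cite{srj} is $O(1/T)$. Our proofs use independence of the noise, while the proof of \eqref{oldbound} needs only uncorrelatedness. Finally, when $S$ and $J$ do not commute, we have only a variational formula for the leading constant.

\section{Appendix: Proofs}\label{s5}

\pf{Lemma \ref{l1}}
Let $m_k$ be the minimum over $U$ of $\lambda\|S^{1/2}U\|_F^2+\sum_{s\le k}\|Ux_s-z_s\|_S^2$. It is attained at $U_k=\sum_{s\le k}z_sx_s^\top V_k^{-1}$, and the objective equals $m_k+\|S^{1/2}(U-U_k)V_k^{1/2}\|_F^2$. The Sherman--Morrison formula gives $V_k^{-1}x_k=(1-a_k)V_{k-1}^{-1}x_k$, and hence
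\[
m_k-m_{k-1}=(1-a_k)\|U_{k-1}x_k-z_k\|_S^2,\qquad f_k=(1-a_k)U_{k-1}x_k+a_k\tilde z_k .
\]
By convexity, $\|f_k-z_k\|_S^2\le m_k-m_{k-1}+a_k\|\tilde z_k-z_k\|_S^2$. Sum over $k$ and bound the final minimum by the objective at $U$. Both $f_k$ and $Ux_k$ are independent of $\xi_k$, so taking expectations and subtracting $\sum_k\E\|\xi_k\|_S^2$ proves the first claim.

For the second, $a_k=1-\det V_{k-1}/\det V_k\le\log(\det V_k/\det V_{k-1})$. Telescope, bound each eigenvalue of the last $V_k$ by $\lambda+\sum_k\|x_k\|^2$, and apply Jensen's inequality.\eop

\pf{Lemma \ref{l2}}
The windows are disjoint, so the noise contributes at most $\nu(A)/b$ per step. For the bias, freeze $\mu$ after $K$ and let $C=\sum_k\|\mu_k-\mu_{k-1}\|^2$. Cauchy--Schwarz gives $\sum_k\|\mu_{k+r}-\mu_k\|^2\le r^2C$ for every integer $r$. The bias at $k$ is the average, over $-1\le r\le b-2$, of
\[
\Big(\sum_lA_l\mu_{k+r-lb}-\mu_{k+r}\Big)+(\mu_{k+r}-\mu_k).
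\]
Measure sequences in $k$ by $(\sum_k\|\cdot\|_S^2)^{1/2}$. Applying the definition of $\beta(A)$ on each residue class modulo $b$ bounds the first sequence by $\beta(A)b\sqrt C$. The second is at most $\|S\|^{1/2}b\sqrt C$. The triangle inequality finishes the proof.\eop

\pf{Lemma \ref{l3}}
Let $\varphi(\omega)=\min\{(2\omega/(\pi h))^2,1\}$. Integration gives $\langle\log\varphi\rangle=-h$ and $\langle\varphi\rangle=1-h/3$. The function $e^h\varphi/|1-\zeta|^2$ is even, bounded and bounded away from zero. Let $G_h$ be the outer function with this squared modulus. Since $\langle\log|1-\zeta|\rangle=0$, we have $G_h(0)=1$.

The modulus of $G_h$ is largest at $|\omega|=\pi h/2$, which gives $\beta_h$. Parseval's identity gives $\nu_h=\langle|F_h|^2\rangle-1$ and $\sum_lg_l^2\le c/h$. For $l\ge1$, the $l$-th Taylor coefficient of $\log F_h$ is $\langle\cos(l\omega)\log\varphi\rangle=-h+O(h^3)$. Exponentiating yields $g_{l-1}-g_l=h+O(h^2)$.

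Finally, take the filter whose tail has coefficients $(1-l/M)_+\,g_l$. This tail is a Fej\'er mean of $G_h$, so $\beta\le\beta_h$. The filter coefficients are
\[
A_l=\Big(1-\frac{l-1}M\Big)(g_{l-1}-g_l)+\frac{g_l}M,\qquad l\in[M],
\]
and the remaining claims follow.\eop

\pf{Theorem \ref{t1}}
\emph{Step 1: batches.} Let $K=\lceil T/D\rceil-1$, and let $\mu_k$ be the average of $\theta_t$ over batch $k$. Then $z_k=\mu_k+\xi_k$, with independent noise of covariance $N/D$. By convexity,
\[
\sum_{k\le K}\|\mu_k-\mu_{k-1}\|^2\le\frac1D\sum_{t\le T}\|\theta_t-\theta_{t-D}\|^2\le DC_T,
\]
and the same holds in each coordinate. For $t$ in batch $k$, the norm $\|\theta_t-\mu_{k-1}\|$ is at most the sum of the last $2D$ step lengths. Therefore
\begin{equation}\label{batch}
\sqrt{T\,\Reg}\le\Big(D\sum_{k\le K}\E\|f_k-\mu_k\|_S^2\Big)^{1/2}+2D\sqrt{\|S\|C_T}.
\end{equation}
We may assume $K\ge1$.

\emph{Step 2: the cost of regression.} The features, and hence $a_k$, depend only on $z_1,\dots,z_{k-2}$. Thus $a_k$ is independent of both $\xi_{k-1}$ and $\xi_k$, and
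\[
\E\big[a_k\|z_{k-1}-z_k\|_S^2\big]\le\|\mu_k-\mu_{k-1}\|_S^2+\frac2D\tr(SN)\,\E a_k .
\]
An epoch has $dL(L+1)$ features, where $L\le c\Lambda$ doubles between epochs. Also, $\E\|z_k\|^2\le TC_T+\tr N$. Lemma \ref{l1} therefore gives $\E\sum_{k\le K}a_k\le cd\Lambda^3$. For any matrices $U_e$, one for each epoch $e=e(k)$, it follows that
\begin{equation}\label{oracle}
D\sum_{k\le K}\E\|f_k-\mu_k\|_S^2\le D\sum_{k\le K}\E\|U_{e(k)}x_k-\mu_k\|_S^2+\sum_e\|S^{1/2}U_e\|_F^2+D^2\|S\|C_T+cd\tr(SN)\Lambda^3 .
\end{equation}

\emph{Step 3: a benchmark.} Fix $M\ge1$ and $K'\le K$, and put $T'=K'D$. Work in an orthonormal eigenbasis of $S$, with eigenvalues $s_a$. Let $C_a$ be the path-length of coordinate $a$, so that $\sum_aC_a=C_T$. If $C_a=0$, predict this coordinate by zero. Otherwise put
\[
u=\Big(\frac{\pi^2N_{aa}T'}{12C_a}\Big)^{1/3}.
\]
If $u\ge D$, let $b\ge1$ be the least power of two for which $h:=bD/u\ge1/(2\sqrt M)$. Then $h\le\max\{D/u,M^{-1/2}\}\le1$. Apply the length-$M$ filter of Lemma \ref{l3} to the windows of width $b$. In scalar units it has
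\[
\tilde\beta\le\frac2{\pi h}(1+ch),\qquad\nu\le\frac{2h}3\Big(1+ch+\frac c{hM}\Big)^2 .
\]
By Lemma \ref{l2}, $D$ times its total mean squared error up to $K'$ is at most
\[
\Big(1+\frac c{\sqrt M}+\frac{cD}u\Big)^2\Big(\frac{2N_{aa}T'}{3u}+\frac{4u^2C_a}{\pi^2}\Big)=\frac{12C_a}{\pi^2}\Big(\Big(1+\frac c{\sqrt M}\Big)u+cD\Big)^2 .
\]
If $u<D$, use the filter $A=(1)$ with $b=1$. Its cost is at most $N_{aa}T'/D+4D^2C_a\le cD^2C_a$, so the same bound holds.

Let $\hat\mu_k$ collect these coordinate predictions. H\"older's inequality gives $\sum_as_aN_{aa}^{2/3}C_a^{1/3}\le\Phi^{2/3}C_T^{1/3}$. Together with Minkowski's inequality, this yields
\begin{equation}\label{bench}
\Big(D\sum_{k\le K'}\E\|\hat\mu_k-\mu_k\|_S^2\Big)^{1/2}\le\Big(1+\frac c{\sqrt M}\Big)\Big(\frac{12}{\pi^2}\Phi^2T'^2C_T\Big)^{1/6}+cD\sqrt{\|S\|C_T}.
\end{equation}
Each scalar filter has $\nu\le c$. In every epoch with $L\ge M$, we can thus write $\hat\mu_k=Ux_k$ with $\|S^{1/2}U\|_F^2\le c\tr S$.

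\emph{Step 4: epochs.} Suppose that $K$ lies in epoch $e$. In epochs $e-1$ and $e$, use the benchmark with $K'=K$ and $M=\lceil2^{e-1}\rceil\ge\log(2+T/D)/c$. All earlier epochs end by $\sqrt K$. In them, use the benchmark with $M=1$ and $K'=\lfloor\sqrt K\rfloor$. Its leading term in \eqref{bench} is at most $cK^{-1/6}$ times the previous one. Substituting into \eqref{oracle} and then \eqref{batch} completes the proof.\eop

\pf{Theorem \ref{t2}}
The function $R$ is nondecreasing in $v$ and in $\Sigma$. Apply Theorem \ref{t3}, whose proof is independent of this one, to a covariance $\sigma^2I\preceq\Sigma$. It shows that on bounded ranges of $v$,
\begin{equation}\label{floor}
R(v)\ge c_0v^{1/3}\quad\text{for some }c_0>0 .
\end{equation}
We already know that $R_T^*(v)\le R(v)$. Steps 1--3 prove the converse, and Steps 4--5 analyze the algorithms.

\emph{Step 1: a finite linear problem.} Put $b=\lceil v^{-1/3}\rceil$ and $\tau=mb$. Let the integer $m$ tend to infinity so slowly that $m\tau=o(T)$ and $vm\tau\le T/\log^8T$.

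On a block of $\tau$ rounds, consider admissible linear estimates $\hat\theta_{j,u}=\sum_{s=1}^{u-1}B_{j,u,s}y_s$. Their total loss, averaged over agents, has the form $\mathcal V(B)+\Delta^\top\mathcal M(B)\Delta$. Here $\Delta\in\mathbb R^{d\tau}$ stacks the increments, $\mathcal M(B)\succeq0$, and
\[
\mathcal V(B)=\frac1n\sum_{j,u,s}\|S^{1/2}B_{j,u,s}\Sigma^{1/2}\|_F^2 .
\]
The function $\mathcal V(B)+\tr(\mathcal M(B)X)$ is convex and coercive in $B$. It is linear in $X$ on the compact convex set $\{X\succeq0:\tr X=v\tau\}$. It therefore has a saddle point $(B,X)$. Write its value as
\[
\tau r=\mathcal V+\gamma^2v\tau,\qquad\mathcal V=\mathcal V(B),\quad\gamma^2=\|\mathcal M(B)\| .
\]
Gaussian posterior means are linear. Hence $\tau r$ is also the Bayes risk, over all admissible protocols, under the prior $\Delta\sim\mathcal N(0,X)$.

\emph{Step 2: nonlinear protocols cannot improve on $r$.} Concatenate $m$ independent blocks by setting $\Delta=(I_m\otimes X^{1/2})g$, where $g$ is standard Gaussian. Revealing the earlier increments at the start of each block can only help. The Bayes risk is therefore at least $m\tau r$.

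The path-length is $vm\tau\,\psi(g)$, where $\psi(g)=g^\top\Xi g$ with $\Xi\succeq0$, $\tr\Xi=1$ and $\|\Xi\|\le1/m$. We now modify the prior to enforce $\psi\le1$. Let $\epsilon=m^{-1/3}$. Choose a smooth $\chi$ with values in $[0,1]$ and $|\chi'|\le1/\epsilon$, equal to $1$ below $1+\epsilon$ and to $0$ above $1+3\epsilon$. Multiply the Gaussian density by $\chi(\psi(g))^2$ and normalize. Since $\operatorname{Var}\psi\le2/m$, the normalizing constant $\kappa$ is at least $1-2\epsilon$. In any unit direction $x$, the Fisher information of this prior is
\[
\kappa^{-1}\E\big(-\chi\,x^\top g+4\chi'\,x^\top\Xi g\big)^2\le\frac{(1+4\epsilon^2)^2}{1-2\epsilon},
\]
where the expectation is Gaussian. Rescaling by $(1+3\epsilon)^{-1/2}$ gives a prior on $\{\psi\le1\}$ whose information matrix satisfies $\mathcal I\preceq\iota I$, with $1\le\iota\to1$.

For each agent and round, the whitened available data are $\mathsf Ag$ plus standard Gaussian noise, and $S^{1/2}\theta_t=\mathsf Lg$, for fixed matrices $\mathsf A$ and $\mathsf L$. The matrix van Trees inequality \cite{gill} states that any estimate of $\mathsf Lg$ has Bayes mean squared error at least
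\[
\tr\big(\mathsf L(\mathsf A^\top\mathsf A+\mathcal I)^{-1}\mathsf L^\top\big)\ge\iota^{-1}\tr\big(\mathsf L(\mathsf A^\top\mathsf A+I)^{-1}\mathsf L^\top\big).
\]
The last trace is the Bayes error under the Gaussian prior. So the modified prior has total Bayes risk at least $m\tau r/\iota$, and its path-length never exceeds $vm\tau$.

Concatenate $\lfloor T/(m\tau)\rfloor$ independent draws from this prior, and keep the target still afterwards. The resulting trajectories are regular and have $C_T\le vT$. Revealing earlier increments again, we find that the minimax regret over regular trajectories is at least $(1-o(1))r$.

\emph{Step 3: a network filter nearly attains $r$.} Put $E_{j,u}=I-\sum_sB_{j,u,s}\Hs$. A trajectory that jumps to $x$ in round $1$ and stays there has bias $-E_{j,u}x$. Hence
\begin{equation}\label{jump}
\frac1n\sum_{j,u}\|E_{j,u}x\|_S^2\le\gamma^2\|x\|^2 .
\end{equation}
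We also need a bound on $\mathcal E^2=\frac1n\sum_{j,u}\|S^{1/2}E_{j,u}\|_F^2$. Split the same trajectory into the ramp $\min\{u/b,1\}x$ and the remainder $(1-u/b)_+\,x$. The ramp has path-length $\|x\|^2/b$. The remainder has $\ell_2$ norm at most $\sqrt b\|x\|$, so by Cauchy--Schwarz its bias has norm $O((1+\sqrt{\mathcal V})\sqrt b\|x\|)$. Let $x$ range over an orthonormal basis, and use $\gamma^2\le r/v\le rb^3$ and $\mathcal V\le\tau r$. This gives
\[
\frac{\mathcal E}\tau=O\Big(\frac{\gamma/\sqrt b+\sqrt b+\sqrt{b\mathcal V}}\tau\Big)=o\big(\sqrt r+v^{1/6}\big).
\]
Now average the block estimator over its starting time:
\[
\hat\theta_{j,t}=\frac1\tau\sum_{u=1}^\tau\Big[\sum_{s=1}^{u-1}B_{j,u,s}\,y_{t-u+s}+E_{j,u}S^{-1}\Hs^\top y_{t-u-\delta}\Big].
\]
This is a network filter, which we call $\bar B$. By convexity, the noise from the inner sums has second moment at most $\mathcal V/\tau$ after averaging over agents. The last terms use distinct rounds for distinct $u$, so their noise has second moment $O(\mathcal E^2/\tau^2)$. Thus $\sqrt{\nu(\bar B)}\le\sqrt{\mathcal V/\tau}+O(\mathcal E/\tau)$.

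With $t_0=t-u$, the bias of the $u$-th bracket has two parts. One is the bias of the block estimator at time $u$ on the trajectory $(\theta_{t_0+s}-\theta_{t_0})_{s\ge1}$. The other is $E_{j,u}(\theta_{t_0-\delta}-\theta_{t_0})$. Freeze $\theta$ after $T$, use convexity, and sum over all $t_0$, $u$ and $j$. Each increment lies in $\tau$ blocks, so the first part has total squared norm at most $\gamma^2C_T$. By \eqref{jump}, the second has at most $\gamma^2\delta^2C_T/\tau$. Hence $\beta(\bar B)\le\gamma(1+\delta/\sqrt\tau)$.

Altogether, $\sqrt{R(v)}\le(1+o(1))\sqrt r+o(v^{1/6})$. With \eqref{floor} and Step 2, this proves (a).

\emph{Step 4: slow targets.} Take $\Omega=\Sigma^{-1}$, so that $N=J^{-1}$. Define
\[
\Psi=\inf_A\tilde\beta(A)\nu(A),
\]
which depends only on $S$ and $J$. Any network filter $B$ gives a filter $A_l=\frac1n\sum_jB_{j,l}\Hs$. Convexity and the inequality $\Hs N\Hs^\top\preceq\Sigma$ show that $\beta(A)\le\beta(B)$ and $\nu(A)\le\nu(B)$. Since $\nu+\tilde\beta^2v\ge(27\tilde\beta^2\nu^2v/4)^{1/3}$, we obtain
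\begin{equation}\label{psi}
\sqrt{R(v)}\ge(27\Psi^2v/4)^{1/6}-\sqrt{\|S\|v}.
\end{equation}

Let $v\to0$. Fix a filter $A$ of length $M$ and an integer $q_0\ge1$, and put $u=(\nu(A)/(2\tilde\beta(A)^2v))^{1/3}$, which tends to infinity. For large $T$, there is a width $b=q2^p$ with integers $p\ge0$ and $q_0\le q\le2q_0$ such that $u\le bD\le(1+1/q_0)u$. A window of width $b$ is the mean of $q$ windows of width $2^p$. So in every epoch with $L\ge2q_0M$, the prediction $\sum_lA_lz_k^{b,l}$ equals $Ux_k$ for a matrix $U$ of bounded norm. By Lemma \ref{l2}, its contribution to \eqref{oracle}, divided by $T$, is at most
\begin{equation}\label{stretch}
\frac{\nu(A)}{bD}+(bD)^2\tilde\beta(A)^2v\le\Big(1+\frac1{q_0}\Big)^2\Big(\frac{27}4\tilde\beta(A)^2\nu(A)^2v\Big)^{1/3}.
\end{equation}
The earlier epochs contain boundedly many rounds, and there $U=0$ costs $O(\max_t\|\Delta_t\|^2)=O(vT)$. The other terms in \eqref{oracle} and \eqref{batch} are negligible because $vT+\log^3T=o(Tv^{1/3})$. As $A$ and $q_0$ are arbitrary,
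\[
\Reg\le(27\Psi^2v/4)^{1/3}+o(v^{1/3}).
\]
Combining this with \eqref{floor}, \eqref{psi} and (a) proves (c), with limit $(27\Psi^2/4)^{1/3}$.

\emph{Step 5: Algorithm 2.} Write $z_t=\theta_t+\xi_t$ and $\Delta_{\max}=\max_t\|\Delta_t\|$. Lemma \ref{l1} applies to each copy of the forecaster, and gives $\E\sum_{t\le T}a_t=O(\log^3T)$.

Fix a coordinate, and let $\sigma^2$ be its noise variance. Let $\hat\xi_t$ be the median of the $2L+1$ noise values that enter the hint. In this coordinate, the hint differs from $\theta_t+\hat\xi_t$ by at most $(\delta+2L+1)\Delta_{\max}$. If $\hat\xi_t^2>x$, then at least $L+1$ of these independent values have squares above $x$. Chebyshev's inequality and a union bound give
\[
\Pr(\hat\xi_t^2>x)\le(4\sigma^2/x)^{L+1},\qquad\text{so}\qquad\E(\hat\xi_t^2-8\sigma^2)_+\le4\sigma^2\,2^{-L}.
\]
An epoch has at most $2^L$ rounds. Within it, we therefore have $\E\sum_ta_t\hat\xi_t^2\le8\sigma^2\,\E\sum_ta_t+4\sigma^2$. Since $\xi_t$ is independent of $a_t$, we conclude that
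\[
\E\sum_{t\le T}a_t\|\tilde z_t-z_t\|_S^2=O\big(\log^3T+\Delta_{\max}^2\log^5T\big).
\]
For a regular trajectory,
\[
\Delta_{\max}^2\le\min\{vT,\,T/\log^8T\}\le Tv^{1/3}/\log^{16/3}T .
\]
The cost of the hints is thus $o(Tv^{1/3})$. The same is true of the ridge terms for matrices $U$ of bounded norm, and of using $U=0$ for boundedly many initial rounds.

It remains to choose benchmarks. By passing to subsequences, we may assume that $v\to v_0$. If $v_0>0$, take a fixed network filter that is nearly optimal for $R(v_0)$. Once $L$ exceeds its length, it is a fixed linear function of the features. The function $R$ is concave and hence continuous at $v_0$, so (b) follows.

If $v_0=0$, use the benchmark of Step 4 with $D=1$, applied to the sequence $N\Hs^\top\Sigma^{-1}y_t$ and delayed by $\delta$ rounds. It is a linear function of the dictionary of $y$. The delay adds at most $\delta\sqrt{\|S\|v}$ to the square root of \eqref{stretch}, and (b) follows from \eqref{floor} and \eqref{psi}.\eop

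\pf{Theorem \ref{t3}}
Define
\[
\Pi=\eta S^{1/2}N,\qquad\Gamma_j=\sum_i\delta_{ij}J_i,\qquad e_j=\tr(S\Pi\Gamma_j\Pi),\qquad\bar e=\frac1n\sum_je_j .
\]
The matrix $\Pi$ is symmetric, $\Pi J=\eta S^{1/2}$, and $v=\pi^2\eta^3\Phi/12$. The claim is equivalent to
\begin{equation}\label{goal}
R(v)=\eta\Phi+\tfrac12\eta^2\tr(S^2N)+\bar e+O(\eta^3).
\end{equation}

\emph{Lower bound.} Work in a common orthonormal eigenbasis of $S$ and $N$. Put
\[
h_a=\eta\sqrt{s_a},\qquad F_*=\operatorname{diag}(F_{h_a}),\qquad\tilde N=N\operatorname{diag}(e^{h_a}),
\]
\[
f(\omega)=\operatorname{diag}\Big(N_{aa}\big((\pi h_a/(2\omega))^2-1\big)_+\Big).
\]
Then $F_*(f+N)F_*^*=\tilde N$, and $\langle\omega^2\tr f\rangle=\sum_aN_{aa}\pi^2h_a^3/12=v$.

Take any network filter $B$. Let $A_{j,l}=B_{j,l}\Hs$ and $F_j=(1-\zeta)G_j=I-\sum_lA_{j,l}\zeta^l$. Since $|1-\zeta|\le|\omega|$,
\[
\beta(B)^2v\ge\frac1n\sum_j\big\langle\tr(SF_jfF_j^*)\big\rangle .
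\]
Fix $j$, and drop it from the coefficients. Put $Y_l=B_l\Sigma B_l^\top-A_lNA_l^\top\succeq0$. By Lemma \ref{l3}, $F_jF_*^{-1}=I+\sum_{l\ge1}X_l\zeta^l$ is bounded and analytic. Parseval's identity and $\tilde N\succeq N$ give
\begin{align}
\big\langle\tr(SF_jfF_j^*)\big\rangle+\sum_l\tr(SB_l\Sigma B_l^\top)
&=\big\langle\tr(SF_j(f+N)F_j^*)\big\rangle-\tr(SN)+\sum_l\tr(SY_l)\notag\\
&\ge\tr\big(S(\tilde N-N)\big)+\sum_{l=1}^\delta\tr\big(S(X_lNX_l^\top+Y_l)\big).\label{low}
\end{align}
The first term in \eqref{low} is $\eta\Phi+\frac12\eta^2\tr(S^2N)+O(\eta^3)$. We show that the sum is at least $e_j-O(\eta^3)$, uniformly in $B$.

We may assume that $X_l=O(\eta)$ for all $l\le\delta$, since otherwise the sum already exceeds $e_j=O(\eta^2)$. The coefficients of $\zeta,\dots,\zeta^\delta$ in $F_*$ are $-\Pi J+O(\eta^2)$. Comparing coefficients in $F_j=(I+\sum_lX_l\zeta^l)F_*$ therefore gives $X_l=\Pi J-A_l+O(\eta^2)$. Consequently,
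\[
X_lNX_l^\top+Y_l=(B_l-\Pi\Hs^\top\Sigma^{-1})\,\Sigma\,(B_l-\Pi\Hs^\top\Sigma^{-1})^\top+O(\eta^3).
\]
Block column $i$ of $B_l$ vanishes when $\delta_{ij}\ge l$, and $\Sigma$ is block diagonal. The product on the right is thus at least $\sum_{i:\delta_{ij}\ge l}\Pi J_i\Pi$. Summing over $l\le\delta$ gives $\Pi\Gamma_j\Pi$, as required. Averaging \eqref{low} over $j$ proves the lower bound in \eqref{goal}.

\emph{Upper bound.} Agent $j$ will compensate for its missing recent signals by reweighting the older ones. Put
\[
K_j=I+\Pi\Gamma_j,\qquad\tilde S=\frac1n\sum_jK_j^\top SK_j=S+O(\eta).
\]
Work in an orthonormal eigenbasis of $\tilde S$, with eigenvalues $\tilde s_a$. Let $x_a=\eta\sqrt{\tilde s_a}$ and $h_a=x_a+x_a^2/2$. Let $A$ be the diagonal filter whose entries are given by Lemma \ref{l3} with parameters $h_a$. Choose its length so large that truncation changes the variances and the first $\delta+1$ coefficients by $O(\eta^3)$.

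We have $\nu_{h_a}=\frac23x_a+\frac12x_a^2+O(\eta^3)$ and $\beta_{h_a}=\frac2{\pi x_a}(1+O(\eta^2))$. It follows that $A_l=\Pi J+O(\eta^2)$ for $l\le\delta+1$, and that
\begin{align}
\max_{|\zeta|=1}\|\tilde S^{1/2}G_A\|&\le\frac2{\pi\eta}\big(1+O(\eta^2)\big),\label{up1}\\
\sum_l\tr(\tilde SA_lNA_l^\top)&=\tfrac23\eta\tr(\tilde S^{3/2}N)+\tfrac12\eta^2\tr(S^2N)+O(\eta^3).\label{up2}
\end{align}
Because $N$ commutes with $S$, the derivative of $X\mapsto\tr(X^{3/2}N)$ at $S$ in direction $X'$ is $\frac32\tr(S^{1/2}NX')$. Hence
\begin{equation}\label{up3}
\tfrac23\eta\tr(\tilde S^{3/2}N)=\tfrac23\eta\Phi+\tr\big(\Pi(\tilde S-S)\big)+O(\eta^3)=\tfrac23\eta\Phi+2\bar e+O(\eta^3).
\end{equation}

Now define a network filter, with $Z=N\Hs^\top\Sigma^{-1}$. For $l\le\delta$, block column $i$ of $B_{j,l}$ is $\Pi H_i^\top\Sigma_i^{-1}$ if $\delta_{ij}<l$, and zero otherwise. For larger lags, set
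\[
B_{j,\delta+1}=(K_jA_{\delta+1}+E_j)Z,\qquad B_{j,l}=K_jA_lZ\quad(l\ge\delta+2),
\]
where $E_j$ is chosen so that $\sum_lB_{j,l}\Hs=I$. Since $\sum_{l\le\delta}B_{j,l}\Hs=\Pi(\delta J-\Gamma_j)$,
\[
E_j=I-\Pi(\delta J-\Gamma_j)-K_j\Big(I-\sum_{l\le\delta}A_l\Big)=O(\eta^2).
\]
The tails $G_j$ and $K_jG_A$ differ only in their first $\delta+1$ coefficients, each by $O(\eta)$. So \eqref{up1} gives
\[
\beta(B)^2v\le\frac{4v}{\pi^2\eta^2}\big(1+O(\eta^2)\big)=\tfrac13\eta\Phi+O(\eta^3).
\]
For $l\le\delta$, we have $B_{j,l}\Sigma B_{j,l}^\top=\sum_{i:\delta_{ij}<l}\Pi J_i\Pi$, whereas $K_jA_lNA_l^\top K_j^\top=\Pi J\Pi+O(\eta^3)$. The differences sum to $-\Pi\Gamma_j\Pi+O(\eta^3)$. The correction $E_j$ changes the variance by $O(\eta^3)$. By \eqref{up2} and \eqref{up3},
\[
\nu(B)=\sum_l\tr(\tilde SA_lNA_l^\top)-\bar e+O(\eta^3)=\tfrac23\eta\Phi+\tfrac12\eta^2\tr(S^2N)+\bar e+O(\eta^3).
\]
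Adding the bias and the variance proves \eqref{goal}.\eop

\begin{thebibliography}{99}\small
\bibitem{kar} S. Kar, J. M. F. Moura and K. Ramanan, ``Distributed parameter estimation in sensor networks: Nonlinear observation models and imperfect communication,'' \emph{IEEE Trans. Inf. Theory}, vol. 58, 2012.
\bibitem{zink} M. Zinkevich, ``Online convex programming and generalized infinitesimal gradient ascent,'' \emph{ICML}, 2003.
\bibitem{srj} S. Shahrampour, A. Rakhlin and A. Jadbabaie, ``Distributed estimation of dynamic parameters: Regret analysis,'' arXiv:1603.00576, 2016.
\bibitem{sj} S. Shahrampour and A. Jadbabaie, ``Distributed online optimization in dynamic environments using mirror descent,'' \emph{IEEE Trans. Autom. Control}, vol. 63, 2018.
\bibitem{sr} S. D. Sharma and K. Rajawat, ``Optimized gradient tracking for decentralized online learning,'' arXiv:2306.06375, 2023.
\bibitem{wan24} Y. Wan, T. Wei, M. Song and L. Zhang, ``Nearly optimal regret for decentralized online convex optimization,'' \emph{COLT}, 2024.
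\bibitem{wan25} Y. Wan, ``Black-box reductions for decentralized online convex optimization in changing environments,'' \emph{COLT}, 2025.
\bibitem{qiu} H. Qiu, M. Zhang and Y. Wan, ``Decentralized online exp-concave optimization,'' arXiv:2610.25017, 2026.
\bibitem{baby} D. Baby and Y.-X. Wang, ``Online forecasting of total-variation-bounded sequences,'' \emph{NeurIPS}, 2019.
\bibitem{pinsker} M. S. Pinsker, ``Optimal filtering of square-integrable signals in Gaussian noise,'' \emph{Probl. Inf. Transm.}, vol. 16, 1980.
\bibitem{golubev} G. K. Golubev, ``Adaptive asymptotically minimax estimators of smooth signals,'' \emph{Probl. Inf. Transm.}, vol. 23, 1987.
\bibitem{franke} J. Franke and H. V. Poor, ``Minimax-robust filtering and finite-length robust predictors,'' in \emph{Robust and Nonlinear Time Series Analysis}, Springer, 1984.
\bibitem{no} A. No and T. Weissman, ``Minimax filtering regret via relations between information and estimation,'' \emph{IEEE Trans. Inf. Theory}, vol. 60, 2014.
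\bibitem{vovk} V. Vovk, ``Competitive on-line statistics,'' \emph{Int. Stat. Rev.}, vol. 69, 2001.
\bibitem{aw} K. Azoury and M. Warmuth, ``Relative loss bounds for on-line density estimation with the exponential family of distributions,'' \emph{Mach. Learn.}, vol. 43, 2001.
\bibitem{jc} A. Jacobsen and A. Cutkosky, ``Online linear regression in dynamic environments via discounting,'' \emph{ICML}, 2024.
\bibitem{moon} T. Moon and T. Weissman, ``Universal FIR MMSE filtering,'' \emph{IEEE Trans. Signal Process.}, vol. 57, 2009.
\bibitem{garber} D. Garber and E. Hazan, ``Universal MMSE filtering with logarithmic adaptive regret,'' arXiv:1111.1136, 2011.
\bibitem{wo} M. Weinberger and E. Ordentlich, ``On delayed prediction of individual sequences,'' \emph{IEEE Trans. Inf. Theory}, vol. 48, 2002.
\bibitem{gill} R. D. Gill and B. Y. Levit, ``Applications of the van Trees inequality: A Bayesian Cram\'er--Rao bound,'' \emph{Bernoulli}, vol. 1, 1995.
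\bibitem{pwx} R. Pathak, M. J. Wainwright and L. Xiao, ``Noisy recovery from random linear observations: Sharp minimax rates under elliptical constraints,'' \emph{Ann. Statist.}, vol. 52, 2024.
\bibitem{scaman} K. Scaman, F. Bach, S. Bubeck, Y. T. Lee and L. Massouli\'e, ``Optimal algorithms for smooth and strongly convex distributed optimization in networks,'' \emph{ICML}, 2017.
\end{thebibliography}

\end{document}
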